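\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\smallskip\par{\sc Proof.}\enspace}{\hfill\rule[-1pt]{5pt}{10pt}\par\medskip}
\newcommand{\step}[1]{\par\medskip\noindent\textsc{#1}\par\smallskip\noindent}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\pair}[2]{\langle\langle #1,#2\rangle\rangle}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\LARGE\textsf{The exact positivity threshold for Wick-type Poincar\'e inequalities on the Wiener space}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Lanconelli proved a Poincar\'e inequality involving the Wick product for densities $\nu\in\G_{\sqrt2}$ such that $\Gamma(\lambda)\nu$ is positive for every $\lambda\geq1$. We show that in this space the single value $\lambda=\sqrt2$ is enough, and that no smaller value is. For each $1\leq\lambda<\sqrt2$ we construct densities with $\Gamma(\lambda)\nu\geq0$, arbitrarily close to $1$ in $\G_{\sqrt2}$, for which the inequality fails with every constant and every finite number of derivatives. We also find the exact threshold for the Wick versions of the upper and lower Houdr\'e--Kagan bounds and of their two-parameter extension by Afendras. For densities in the smaller space $\G$, positivity at any one $\lambda>1$ gives negative moments of all orders and restores the inequality up to a constant depending on the density.
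\end{abstract}

\noindent\textbf{Keywords:} Poincar\'e inequality, Wick product, strong positivity, second quantization, negative moments.

\medskip
\noindent\textbf{Mathematics Subject Classification:} 60H07, 60H40, 60E15.

\section{Introduction}

On an abstract Wiener space $(H,W,\mu)$ with gradient $D$, the variance of a smooth function is controlled by its energy:
\begin{equation}\label{classical}
E[F^2]-E[F]^2\leq E[\Vert DF\Vert_H^2].
\end{equation}
Houdr\'e and Kagan \cite{HK}, and Houdr\'e and P\'erez-Abreu \cite{HPA} for Brownian functionals, placed (\ref{classical}) in an alternating sequence of upper and lower bounds involving iterated gradients. For one variable, Afendras \cite{A} enlarged this sequence to a two-parameter family.

Lanconelli \cite{L} carried (\ref{classical}) over to measures $\nu d\mu$ by replacing the squared mean with the mean of the Wick square $F\diamond F$. His inequality is
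\begin{equation}\label{WP}
0\leq E_\nu[F^2]-\pair{F\diamond F}{\nu}\leq E_\nu[\Vert DF\Vert_H^2],\qquad F\in\mathbb{D}^{1,3}.
\end{equation}
It has two hypotheses, both phrased with the second quantization operators $\Gamma(\lambda)$. The first is $\nu\in\G_{\sqrt2}$, that is, $\Gamma(\sqrt2)\nu\in\LL^2$; it gives a meaning to the pairing. The second is the \emph{strong positivity} of Nualart and Zakai \cite{NZ}: $\Gamma(\lambda)\nu$ is positive for all $\lambda\geq1$. Under the same hypotheses, \cite{L} obtains the upper Houdr\'e--Kagan bounds on the classical Wiener space.

The closest later work is that of Da Pelo, Lanconelli and Stan \cite{DLS2}, who prove a Beckner-type extension of (\ref{WP}) for convolutions of $\mu$ with a probability measure. The densities are again strongly positive. In both papers the upper bound is a Hadamard product argument which needs Wick squares to have nonnegative mean.

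Here we determine how much positivity (\ref{WP}) requires. Call $\nu$ \emph{$\lambda$-positive} if $\Gamma(\lambda)\nu$ is positive. We prove three results.
\begin{itemize}
\item In $\G_{\sqrt2}$, $\sqrt2$-positivity implies (\ref{WP}). For every $1\leq\lambda<\sqrt2$ there is a $\lambda$-positive density in $\G_{\sqrt2}$ for which $\pair{F\diamond F}{\nu}$ is bounded neither above nor below by a multiple of $\sum_{l\leq k}E_\nu[\Vert D^lF\Vert^2]$, whatever $k$ is.
\item The Wick version of the Afendras bound of order $(p,q)$ holds for all $\lambda$-positive densities in $\G_{\sqrt2}$ exactly when $\lambda^2\geq\max\{2,\frac{p+q+2}{p+1}\}$. The case $q=0$ gives both halves of the Houdr\'e--Kagan sequence.
\item A density in $\G=\bigcap_\lambda\G_\lambda$ which is $\lambda$-positive for some $\lambda>1$ has all negative moments, and satisfies (\ref{WP}) up to constants depending on $\nu$. So the example above cannot be taken in $\G$.
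\end{itemize}
The thresholds concern classes of densities. An individual density can satisfy (\ref{WP}) without being $\lambda$-positive for any $\lambda>1$ (Remark \ref{noconverse}).

The example rests on the fact that the Wick square couples the values of $F$ near $a$ and near $-a$. If $\nu(x)$ is much smaller than $e^{-x^2/2}$ at both places, this coupling outweighs every weighted Sobolev norm. Gaussian densities that are so small lie outside $\G_{\sqrt2}$. We therefore produce the smallness only along a lacunary sequence, by means of an infinite product.

Section 2 fixes the notation and Section 3 studies $\lambda$-positive functions. Section 4 contains the three results (Theorems \ref{main}, \ref{higher} and \ref{smooth}).

\section{Framework}

We keep the notation of \cite{L}. The standard facts recalled below can be found in \cite{J}.

\subsection{The spaces $\mathbb{D}^{k,p}$ and $\G_\lambda$}

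Let $(H,W,\mu)$ be an abstract Wiener space with $H\neq\{0\}$, and write $\LL^p=\LL^p(W,\mu)$. For $h\in H$, let $\delta(h)(w)=\langle w,h\rangle$ be the associated Gaussian variable and let $\mathcal{E}(h)=\exp\{\delta(h)-\Vert h\Vert^2/2\}$. The algebra $\mathcal{P}$ of polynomials in the variables $\delta(h)$ is dense in each Sobolev space $\mathbb{D}^{k,p}$, $1\leq p<\infty$, where $\mathbb{D}^{0,p}=\LL^p$. An unlabelled norm is that of the relevant $H^{\otimes l}$. A \emph{density} is a function $\nu\geq0$ with $E[\nu]=1$, and $E_\nu[F]=E[F\nu]$.

If $J_n$ is the projection on the $n$-th chaos, set
\[
\Gamma(\lambda)=\sum_{n\geq0}\lambda^nJ_n,\qquad \Vert F\Vert_{\G_\lambda}=\Vert\Gamma(\lambda)F\Vert_2 .
\]
For $\lambda\geq1$, the space $\G_\lambda$ is the domain of $\Gamma(\lambda)$ in $\LL^2$, and $\G=\bigcap_{\lambda\geq1}\G_\lambda$. For $0\leq r\leq1$ we have Mehler's formula
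\begin{equation}\label{mehler}
\Gamma(r)F(x)=\int_WF(rx+\sqrt{1-r^2}\,y)\,d\mu(y).
\end{equation}
Hypercontractivity gives $\G_{\sqrt2}\subset\LL^3$ and, for $2\leq q<\infty$, the inclusion $\G\subset\mathbb{D}^{1,q}$ and the bound $\Vert J_nF\Vert_q\leq(q-1)^{n/2}\Vert J_nF\Vert_2$.

Our examples depend on one variable $x=\delta(e)$, with $\Vert e\Vert=1$, and we regard them as functions on $\R$. Let $\gamma_t$ be the $N(0,t)$ density and put $\gamma=\gamma_1$. If $\psi\in L^2(\gamma_2\,dx)$ and $\nu=\psi*\gamma$, then (\ref{mehler}) shows that $\nu\in\G_{\sqrt2}$, with norm $\Vert\psi\Vert_{L^2(\gamma_2dx)}$, and that
\begin{equation}\label{onevar}
\begin{aligned}
\Gamma(\sqrt2)\nu(x)&=\psi(\sqrt2\,x),\\
\Gamma(\lambda)\nu(x)&=(\psi*\gamma_{2-\lambda^2})(\lambda x),\qquad 1\leq\lambda<\sqrt2 .
\end{aligned}
\end{equation}

\subsection{The Wick product}

The Wick product is determined by $\mathcal{E}(h)\diamond\mathcal{E}(k)=\mathcal{E}(h+k)$. For $F,G\in\LL^2$ and $\nu\in\G_{\sqrt2}$,
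\begin{equation}\label{kernel}
\pair{F\diamond G}{\nu}=\iint F(x)G(y)\,\big(\Gamma(\sqrt2)\nu\big)\Big(\frac{x+y}{\sqrt2}\Big)\,d\mu(x)d\mu(y).
\end{equation}
This is the dual form of the convolution formula in \cite[Lemma 3.1]{DLS1}. To check it, note that both sides equal $e^{\langle h+k,l\rangle}$ when $(F,G,\nu)=(\mathcal{E}(h),\mathcal{E}(k),\mathcal{E}(l))$. The right side is at most $\Vert F\Vert_2\Vert G\Vert_2\Vert\nu\Vert_{\G_{\sqrt2}}$ in absolute value, so the identity extends by density.

For $l\geq0$ and an orthonormal basis $\{e_k\}$ of $H^{\otimes l}$, put
\[
N_l(F)=E_\nu[\Vert D^lF\Vert^2],\qquad
M_l(F)=\sum_k\pair{\langle D^lF,e_k\rangle\diamond\langle D^lF,e_k\rangle}{\nu}.
\]
By H\"older's inequality and (\ref{kernel}), these are continuous quadratic forms on $\mathbb{D}^{l,3}$ when $\nu\in\G_{\sqrt2}$. Inequality (\ref{WP}) reads $0\leq N_0-M_0\leq N_1$.

To a power series $\phi(t)=\sum_l\phi_lt^l$ and to $F\in\mathcal{P}$ we attach the finite sum
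\[
Q_\phi(F)=\sum_l\phi_l\Vert D^lF\Vert^2 .
\]
For $\lambda\geq1$ and $s=1-\lambda^{-2}$ we then have
\begin{equation}\label{symbols}
Q_{t^ne^{-st}}(F)=\Gamma(\lambda)\big(\Vert\Gamma(1/\lambda)D^nF\Vert^2\big),\qquad
E_\nu[Q_{t^ne^{-t}}(F)]=M_n(F).
\end{equation}
Indeed, for entire $\phi$ the bilinear version of $Q_\phi$ sends $(\mathcal{E}(h),\mathcal{E}(k))$ to $\phi(t)e^t\mathcal{E}(h+k)$, where $t=\langle h,k\rangle$. This gives the bilinear versions of (\ref{symbols}) on exponentials. Comparing Taylor coefficients in $h$ and $k$ gives them on $\mathcal{P}$. The second identity is the integrated form of the expansion of $F\diamond F$ from which \cite{L} starts.

\section{$\lambda$-positive functions}

We impose the condition of \cite{NZ} at a single value of the parameter.

\begin{definition}
Let $\lambda\geq1$. A function $\nu\in\LL^2$ is \emph{$\lambda$-positive} if $E[\nu\,\Gamma(\lambda)\varphi]\geq0$ for all nonnegative $\varphi\in\G$.
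\end{definition}

For $\nu\in\G_\lambda$ this means that $\Gamma(\lambda)\nu\geq0$ almost surely, as one sees by testing against squares of polynomials. By (\ref{mehler}) the condition becomes stronger as $\lambda$ grows. Strong positivity is $\lambda$-positivity for every $\lambda$.

\begin{example}\rm
Let $\nu=\gamma_v/\gamma$ with $1/2<v<1$. Then $\Gamma(\sqrt2)\nu=\gamma_{2v-1}/\gamma$, so $\nu$ is a $\sqrt2$-positive density in $\G_{\sqrt2}$. It is not strongly positive, because $E[\nu\,\Gamma(\lambda)x^2]=1-\lambda^2(1-v)$. Moreover $E_\nu[x\diamond x]=v-1<0$, so the argument of \cite{L,DLS2} does not apply.
\end{example}

\begin{example}\label{chirp}\rm
For $\mathrm{Im}\,\sigma<0$ let $k_\sigma(x)=\sigma^{-1/2}e^{x^2/(2\sigma)}$. Then $k_\sigma*\gamma_t=k_{\sigma-t}$ whenever $t\,\mathrm{Re}(1/\sigma)<1$. The function $\psi=\mathrm{Re}[(-2i)^{1/2}k_{1-2i}]$ satisfies $\psi*\gamma=\cos(x^2/4)$, and so
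\[
\Vert\cos(x^2/4)\Vert_{\G_{\sqrt2}}^2\leq\frac2{\sqrt5}\int_\R e^{x^2/5}\gamma_2(x)\,dx=2 .
\]
For $1<\lambda<\sqrt2$ we have $\psi*\gamma_{2-\lambda^2}=\mathrm{Re}[(-2i)^{1/2}k_{\lambda^2-1-2i}]$, which oscillates with unbounded amplitude. By (\ref{onevar}), the positive function $1+\frac15\cos(x^2/4)$ is not $\lambda$-positive for any $\lambda>1$.
\end{example}

The following criterion takes the place of the Hadamard product argument.

\begin{theorem}\label{criterion}
Let $\phi$ be a real power series, let $\lambda\geq1$ and put $s=1-\lambda^{-2}$. Then $E_\nu[Q_\phi(F)]\geq0$ for all $\lambda$-positive densities $\nu$ and all $F\in\mathcal{P}$ if and only if every coefficient of $e^{st}\phi(t)$ is nonnegative. If some coefficient is negative, the inequality fails for a pair $\nu,F$ of polynomials in one variable.
\end{theorem}

\begin{proof}
Write $\phi(t)=\sum_nc_nt^ne^{-st}$. By (\ref{symbols}),
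\[
Q_\phi(F)=\Gamma(\lambda)\varphi,\qquad\text{where}\quad \varphi=\sum_nc_n\Vert\Gamma(1/\lambda)D^nF\Vert^2\in\mathcal{P}.
\]
If all $c_n\geq0$, then $\varphi\geq0$ and the definition applies.

Suppose $c_k<0$ and take $F=\Gamma(\lambda)x^k$. Since $\Gamma(1/\lambda)D^n=\lambda^nD^n\Gamma(1/\lambda)$, we get $\varphi(0)=c_k\lambda^{2k}(k!)^2<0$. Approximate in $\LL^4$ the indicator of a small interval around $0$ by polynomials. After normalization this yields a polynomial $P(x)$ with $E[P^2]=1$ and $E[P^2\varphi]<0$. The density $\nu=\Gamma(1/\lambda)P^2$ is $\lambda$-positive, and $E_\nu[Q_\phi(F)]=E[P^2\varphi]<0$.
\end{proof}

\section{Main results}

\begin{theorem}\label{main}
{\rm(i)} Every $\sqrt2$-positive density $\nu\in\G_{\sqrt2}$ satisfies (\ref{WP}) for all $F\in\mathbb{D}^{1,3}$.

{\rm(ii)} Let $1\leq\lambda<\sqrt2$ and $\varepsilon>0$. There are a $\lambda$-positive density $\nu>0$ of one variable, with $\Vert\nu-1\Vert_{\G_{\sqrt2}}<\varepsilon$, and functions $F_j^\pm\in C_0^\infty(\R)$ such that, as $j\to\infty$,
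\[
\pair{F_j^\pm\diamond F_j^\pm}{\nu}\to\pm1,\qquad
E_\nu[\Vert D^lF_j^\pm\Vert^2]\to0\quad\text{for every }l\geq0 .
\]
\end{theorem}

The sequence $F_j^+$ defeats the first inequality in (\ref{WP}) and $F_j^-$ defeats the second, even after constants or higher derivatives are inserted.

The number $\sqrt2$ can be anticipated from (\ref{kernel}). Applying that formula to $(F,F)$ and to $(F^2,1)$, with $F\in\mathcal{P}$, gives
\[
N_0(F)-M_0(F)=\frac12\iint(F(x)-F(y))^2\,\big(\Gamma(\sqrt2)\nu\big)\Big(\frac{x+y}{\sqrt2}\Big)\,d\mu(x)d\mu(y).
\]
So the middle term of (\ref{WP}) is a jump energy whose weight is $\Gamma(\sqrt2)\nu$.

\begin{proof}
The first step proves (i) and the other four prove (ii).

\step{Sufficiency}
By (\ref{symbols}), the forms $N_0-M_0$ and $N_1-N_0+M_0$ correspond to $\phi=1-e^{-t}$ and $\phi=t-1+e^{-t}$. Multiplication by $e^{t/2}$ turns these into $2\sinh(t/2)$ and
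\[
te^{t/2}-2\sinh(t/2)=\sum_{n\geq1}\frac{n-\mathbf{1}_{\{n\text{ odd}\}}}{2^{n-1}n!}\,t^n .
\]
Both have nonnegative coefficients. Theorem \ref{criterion} gives (\ref{WP}) on $\mathcal{P}$, and continuity extends it to $\mathbb{D}^{1,3}$.

\step{A building block}
Consider the even entire function
\[
b(z)=1-\tfrac1{12}(\cosh z-1)^2(2-\cosh z)=\sum_{|k|\leq3}\beta_ke^{kz}.
\]
It satisfies $b(0)=1$, $b>0$ on $\R$, and $0\leq b(iy)\leq1$ for real $y$. We need three further properties.

First, $1<\cosh1<2$, so there are $c_0>0$ and $0<r_0<1$ with
\begin{equation}\label{b1}
\log b(x)\leq-2c_0\qquad\text{for }|x-1|\leq r_0 .
\end{equation}

Second, there is $K>0$ with
\begin{equation}\label{b2}
\log|b(x+iy)|\leq K\min\{x^2,|x|\},\qquad x,y\in\R .
\end{equation}
Indeed, $|b(x+iy)|^2$ is smooth, even in $x$, periodic in $y$, and at most $1$ at $x=0$. It is therefore at most $1+Cx^2$ for $|x|\leq1$. For $|x|\geq1$ use $|b(x+iy)|\leq Ce^{3|x|}$.

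Third, there is $T>0$ such that
\begin{equation}\label{b3}
y\mapsto b(iy)e^{-Ty^2/2}\quad\text{is positive definite.}
\end{equation}
This function is the Fourier transform of
\[
\sum_{|k|\leq3}\beta_k\gamma_T(u-k)=\gamma_T(u)\sum_{|k|\leq3}\beta_ke^{-k^2/(2T)}e^{ku/T}.
\]
Since $b>0$ on $\R$ and $\beta_{\pm3}=1/96>0$, there is $c>0$ with $b(x)\geq c\sum_{|k|\leq3}e^{kx}$ on $\R$. The displayed sum is thus nonnegative once $|\beta_k|(1-e^{-k^2/(2T)})\leq c$ for all $k$, which holds for large $T$.

\step{A lacunary product}
For an integer $A\geq2$ set $a_j=A^{2j}$ and
\[
\Pi_A(z)=\prod_{j\geq1}b(z/a_j)^{A^{3j}} .
\]
We have $b(z)=1+O(|z|^2)$ near $0$ and $\sum_jA^{3j}/a_j^2=1/(A-1)$. Hence $\Pi_A$ is entire, even and positive on $\R$, and $\Pi_A\to1$ pointwise as $A\to\infty$. By (\ref{b2}),
\begin{equation}\label{P1}
|\Pi_A(x+iy)|\leq e^{Kx^2/(A-1)} .
\end{equation}
Dilations, products and pointwise limits preserve positive definiteness, so (\ref{b3}) shows that
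\begin{equation}\label{P2}
y\mapsto\Pi_A(iy)\,e^{-Ty^2/(2(A-1))}\quad\text{is positive definite.}
\end{equation}

Let $x$ be real with $|x-a_j|\leq r_0a_j$, so that $0<x\leq2a_j$. Apply (\ref{b1}) to the $j$-th factor, the linear bound in (\ref{b2}) to the earlier factors, and the quadratic bound to the later ones:
\[
\log\Pi_A(x)\leq A^{3j}\Big(-2c_0+2K\sum_{i<j}A^{i-j}+4K\sum_{i>j}A^{j-i}\Big).
\]
Each sum is at most $1/(A-1)$. Consequently, if $A-1\geq6K/c_0$,
\begin{equation}\label{P3}
\Pi_A(x)\leq\exp(-c_0a_j^{3/2})\qquad\text{whenever }\big||x|-a_j\big|\leq r_0a_j .
\end{equation}

\step{The density}
We may assume $\lambda>1$. Put $\tau=2-\lambda^2\in(0,1)$ and $\eta=\tau/(1-\tau)$.

We use Bargmann's theorem \cite{B} in the following normalization. The map
\[
\mathcal{B}\psi(z)=\int_\R e^{zu}\psi(u)\gamma(u)\,du
\]
is a constant multiple of a unitary operator from $L^2(\R,du)$ onto the space of entire functions $f$ with $\iint|f(x+iy)|^2e^{-x^2}dxdy<\infty$. (The usual transform is a constant times $e^{-z^2/2}\mathcal{B}\psi(\sqrt2z)$.)

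For $R>0$ let $f_R=\mathcal{B}\mathbf{1}_{[-R,R]}$. Plancherel's theorem gives
\[
\int_\R|f_R(x+iy)|^2dy\leq Ce^{2R|x|}.
\]
By (\ref{P1}), the product $f_R\Pi_A$ lies in the range of $\mathcal{B}$ when $A-1\geq4K$. By dominated convergence it tends to $f_R$ in that space as $A\to\infty$. Hence
\[
f_R\Pi_A=\mathcal{B}\psi,\qquad\text{where }\psi=\psi_{R,A}\to\mathbf{1}_{[-R,R]}\text{ in }L^2(\R,du)\text{ as }A\to\infty .
\]
The function $\psi$ is real because $f_R\Pi_A$ is real on $\R$. Define
\begin{equation}\label{nu}
\nu(x)=(\psi*\gamma)(x)=e^{-x^2/2}f_R(x)\Pi_A(x)>0 .
\end{equation}
Choose first $R$ and then $A$ large. This makes $\Vert\nu-1\Vert_{\G_{\sqrt2}}=\Vert\psi-1\Vert_{L^2(\gamma_2dx)}$ as small as we wish, and also ensures (\ref{P3}) and $T/(A-1)\leq\eta$.

The continuous integrable function $(\psi\gamma)*\gamma_\eta$ has Fourier transform
\[
f_R(iy)\,\Pi_A(iy)\,e^{-\eta y^2/2}.
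\]
This is positive definite, by (\ref{P2}) and because $f_R(iy)$ is the transform of a nonnegative function. Bochner's theorem gives $(\psi\gamma)*\gamma_\eta\geq0$. Since $1/\tau=1+1/\eta$, expanding the squares shows that $(\psi*\gamma_\tau)(x)$ equals $((\psi\gamma)*\gamma_\eta)(\eta x/\tau)$ times a positive factor. By (\ref{onevar}), $\nu$ is $\lambda$-positive.

Finally, divide $\nu$ and $\psi$ by $E[\nu]$, which is as close to $1$ as we wish. We obtain a $\lambda$-positive density within $\varepsilon$ of $1$.

\step{The test functions}
Since $\psi\neq0$, there are real $f_1,f_2\in C_0^\infty(\R)$ with
\[
\iint f_1(x)f_2(y)\psi(x+y)\,dxdy=\frac12 .
\]
Let $[-L,L]$ contain their supports, and put
\[
F_j^\pm(x)=\frac{f_1(x-a_j)\pm f_2(x+a_j)}{\gamma(x)} .
\]
By (\ref{onevar}) and (\ref{kernel}),
\[
M_0(F_j^\pm)=\pm1+\int_\R\big[(f_1*f_1)(u-2a_j)+(f_2*f_2)(u+2a_j)\big]\psi(u)\,du .
\]
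The integral tends to $0$ because $\psi\in L^2(\R,du)$.

The $l$-th derivative of $F_j^\pm$ vanishes unless $||x|-a_j|\leq L$, and is at most $C_la_j^l/\gamma(x)$ in absolute value. Using (\ref{nu}), the bound $f_R(x)\leq e^{R|x|}$ and (\ref{P3}), we get for large $j$
\[
N_l(F_j^\pm)\leq C_l'a_j^{2l}\sup_{||x|-a_j|\leq L}\frac{\nu(x)}{\gamma(x)}
\leq C_l''a_j^{2l}\exp\big(Ra_j-c_0a_j^{3/2}\big).
\]
The right side tends to $0$.
\end{proof}

\begin{remark}\label{noconverse}\rm
Part (i) has no converse for an individual density. The function $\nu=1+\frac15\cos(x^2/4)$ of Example \ref{chirp} is not $\lambda$-positive for any $\lambda>1$, yet it satisfies (\ref{WP}). By homogeneity, so does its normalization.

To see this, take $F\in\mathcal{P}$. By (\ref{symbols}), $N_0-M_0$ is unchanged when a constant is added to $F$, so assume $J_0F=0$. Then $|M_0(F)|\leq\frac{\sqrt2}5\Vert F\Vert_2^2$ by (\ref{kernel}), while $N_0(F)\geq\frac45\Vert F\Vert_2^2$. This gives the first inequality. The form $N_1-N_0+M_0$ depends only on $D^2F$, so for the second we may assume $J_0F=J_1F=0$. Then
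\[
N_0(F)-M_0(F)\leq\tfrac{6+\sqrt2}5\Vert F\Vert_2^2\leq\tfrac85\Vert F\Vert_2^2\leq\tfrac45E[\Vert DF\Vert^2]\leq N_1(F).
\]
\end{remark}

\subsection{A refinement with higher derivatives}

For integers $p,q\geq0$ consider the inequality
\begin{equation}\label{pq}
\begin{aligned}
(-1)^p\bigg[&\sum_{l=0}^p(-1)^l\binom pl\frac{(p+q-l)!}{(p+q)!}N_l(F)\\
&\quad-\sum_{l=0}^q\binom ql\frac{(p+q-l)!}{(p+q)!}M_l(F)\bigg]\geq0 .
\end{aligned}
\end{equation}
For $\nu=1$ and one variable, this is the Gaussian case of \cite[Theorem 2.1]{A}. The pairs $(0,0)$ and $(1,0)$ are the two halves of (\ref{WP}).

\begin{theorem}\label{higher}
Let $\lambda\geq1$. Inequality (\ref{pq}) holds for all $\lambda$-positive densities $\nu\in\G_{\sqrt2}$ and all $F\in\mathbb{D}^{\max\{p,q\},3}$ if and only if
\[
\lambda^2\geq\max\Big\{2,\ \frac{p+q+2}{p+1}\Big\}.
\]
For smaller $\lambda$ it fails with $\nu$ and $F$ polynomials in one variable.
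\end{theorem}

\begin{proof}
By (\ref{symbols}), the left side of (\ref{pq}) equals $E_\nu[Q_\phi(F)]$ on $\mathcal{P}$, where $\phi$ is obtained by replacing $N_l$ with $t^l$ and $M_l$ with $t^le^{-t}$. Hermite's remainder formula for the Pad\'e approximants of the exponential states that
\[
\phi(t)=\frac{t^{p+q+1}}{(p+q)!}\int_0^1(1-u)^pu^qe^{-ut}\,du .
\]
To verify it for $t>0$, write $\int_0^1=\int_0^\infty-\int_1^\infty$, shift the variable by $1$ in the last integral, and expand by the binomial theorem.

Let $X$ have density proportional to $(1-u)^pu^q$ on $[0,1]$. Its mean is $m=\frac{q+1}{p+q+2}$. The series $e^{st}\phi(t)$ is a positive multiple of
\[
t^{p+q+1}\sum_{n\geq0}E[(s-X)^n]\frac{t^n}{n!}.
\]
With $s=1-\lambda^{-2}$, the stated condition is $s\geq\max\{1/2,m\}$. By Theorem \ref{criterion} and the density of $\mathcal{P}$, it remains to show that this is equivalent to $E[(s-X)^n]\geq0$ for all odd $n$.

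The case $n=1$ forces $s\geq m$. If $s<1/2$, then $s-X\leq s$, while $s-X<-1/2$ with positive probability. Large odd moments are then negative. This proves necessity.

Odd moments increase with $s$, so for sufficiency we may take $s=\max\{1/2,m\}$. If $p\geq q$, then $s=1/2$. The density of $X$ at $1/2-v$ is at least its value at $1/2+v$ for $0<v<1/2$, so the odd moments are nonnegative.

If $p<q$, then $s=m>1/2$. Put $d_n=E[(m-X)^n]$. Since
\[
\frac{d}{du}\big[u^{q+1}(1-u)^{p+1}\big]=(p+q+2)(m-u)u^q(1-u)^p,
\]
integration by parts gives $(p+q+2)d_{n+1}=nE[(m-X)^{n-1}X(1-X)]$ for $n\geq1$. Expanding $X(1-X)$ in powers of $m-X$, we find
\[
(p+q+2+n)\,d_{n+1}=n\big[m(1-m)d_{n-1}+(2m-1)d_n\big].
\]
As $d_0=1$ and $d_1=0$, all $d_n$ are nonnegative.
\end{proof}

\begin{remark}\rm
Take $q=0$. On any abstract Wiener space, for a $\sqrt2$-positive density $\nu\in\G_{\sqrt2}$, $k\geq1$ and $F\in\mathbb{D}^{2k,3}$, we get
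\[
\sum_{l=1}^{2k}\frac{(-1)^{l+1}}{l!}N_l(F)\leq N_0(F)-M_0(F)\leq\sum_{l=1}^{2k-1}\frac{(-1)^{l+1}}{l!}N_l(F).
\]
This completes the partial extension of \cite{HK,HPA} given in \cite{L}. The value $\sqrt2$ is optimal for each of these inequalities separately.
\end{remark}

\begin{remark}\rm
For $0<\alpha<1$ let $F\circ_\alpha F=\Gamma(1/\sqrt\alpha)[(\Gamma(\sqrt\alpha)F)^2]$. The Beckner-type inequality of \cite{DLS2} is
\[
0\leq E_\nu[F^2-F\circ_\alpha F]\leq(1-\alpha)E_\nu[\Vert DF\Vert^2].
\]
By (\ref{symbols}), its two series are those of (\ref{WP}) with $t$ replaced by $(1-\alpha)t$. Hence it holds on $\mathcal{P}$ for all $\lambda$-positive densities exactly when $s\geq(1-\alpha)/2$, that is, when $\lambda^2\geq2/(1+\alpha)$. The proof of the left half in \cite[Proposition 3.6]{DLS2} already uses a single value of $\lambda$, namely $1/\sqrt\alpha$, which diverges in the Wick limit $\alpha\to0$.
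\end{remark}

\subsection{Densities in the space $\G$}

The counterexamples of Theorem \ref{higher} are polynomials, so the threshold for (\ref{WP}) itself is still $\sqrt2$ in $\G$. If constants are allowed, it drops to $1$.

\begin{theorem}\label{smooth}
Let $\nu\in\G$ be a density which is $\lambda$-positive for some $\lambda>1$. Then $1/\nu\in\LL^p$ for every $p<\infty$, and there is a finite $C=C(\nu)$ such that
\begin{equation}\label{finite}
|M_0(F)|\leq CN_0(F),\qquad|N_0(F)-M_0(F)|\leq CN_1(F)
\end{equation}
for all $F\in\mathbb{D}^{1,3}$.
\end{theorem}

For comparison, Borell's reverse hypercontractivity \cite{Bo} gives $1/\nu\in\LL^p$ for $p<\lambda^2-1$. We remove this restriction by using the analyticity of $z\mapsto\Gamma(z)\nu$.

\begin{proof}
Put $r=1/\lambda$, $\kappa=1/(\lambda^2-1)$ and $\rho=\Gamma(\lambda)\nu\geq0$. The operator $\Gamma(r)$ improves positivity, so $\nu=\Gamma(r)\rho>0$ almost surely. Set
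\[
U=(\Gamma(r)\rho^2)^{1/2},\qquad V=\Vert D\nu\Vert^2/\nu^2,\qquad K_0=E[U].
\]
Then $U\geq\nu$ and $K_0\geq1$. Since $\rho\in\G$, the function $U$ has moments of all orders.

\step{A gradient estimate}
We begin with a standard bound, of the kind found in \cite{H}. For almost every $x$, the function $\pi(y)=\rho(rx+\sqrt{1-r^2}\,y)/\nu(x)$ is a density with $\Vert\pi\Vert_2=U(x)/\nu(x)$. Let $h\in H$ be a unit vector. Differentiating (\ref{mehler}) gives
\[
\langle D\nu(x),h\rangle=\sqrt\kappa\,\nu(x)\,\xi,\qquad\text{where }\xi=E[\pi\,\delta(h)].
\]
The Jensen and Cauchy--Schwarz inequalities give $e^{t\xi}\leq\Vert\pi\Vert_2e^{t^2}$ for real $t$. Take $t=\xi/2$ and let $h$ run over a countable dense subset of the unit sphere. We obtain
\begin{equation}\label{grad}
V\leq4\kappa\log(U/\nu).
\end{equation}

\step{Negative moments}
Let $S\subset W$ have measure $a>0$, and consider the entire function
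\[
\Phi(z)=\sum_{n\geq0}z^nE[\mathbf{1}_SJ_n\nu].
\]
We have $\Phi(0)=a$ and $\Phi(1)=E[\mathbf{1}_S\nu]$. For $q\geq2$ and $|z|\leq2$, H\"older's inequality and hypercontractivity give
\begin{equation}\label{disc}
|\Phi(z)|\leq C_qa^{1-1/q},\qquad C_q=\sum_n2^n(q-1)^{n/2}\Vert J_n\nu\Vert_2 .
\end{equation}
Here $1\leq C_q<\infty$, because $\nu$ is a density in $\G$.

We next bound $\Phi$ near $1$, using the Maurey--Pisier rotation \cite{P}. Let
\[
x_\theta=x\cos\theta+y\sin\theta,\qquad y_\theta=-x\sin\theta+y\cos\theta,
\]
and put $\Xi(x,y)=\langle y,D\nu(x)\rangle/\nu(x)$. For $0\leq\theta\leq\pi/2$, the function $f(\theta)=\Phi(\cos\theta)$ satisfies
\begin{align*}
f(\theta)&=\iint\mathbf{1}_S(x)\nu(x_\theta)\,d\mu(x)d\mu(y)>0,\\
f'(\theta)&=\iint\mathbf{1}_S(x)\nu(x_\theta)\,\Xi(x_\theta,y_\theta)\,d\mu(x)d\mu(y).
\end{align*}
The second formula is linear in $\nu$, and for polynomials it is the chain rule. It extends to $\mathbb{D}^{1,2}$ by approximation, uniformly in $\theta$, because the rotation preserves $\mu\otimes\mu$.

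Given $x$, the variable $\Xi(x,\cdot)$ is centered Gaussian with variance $V(x)$. By (\ref{grad}),
\[
\iint\nu(x)\,e^{\pm\Xi(x,y)/\sqrt{2\kappa}}\,d\mu(x)d\mu(y)=E[\nu\,e^{V/(4\kappa)}]\leq K_0 .
\]
Jensen's inequality for the probability density $\mathbf{1}_S(x)\nu(x_\theta)/f(\theta)$ now yields
\[
|f'|\leq\sqrt{2\kappa}\,f\log(K_0/f).
\]
Thus $e^{\sqrt{2\kappa}\,\theta}\log(K_0/f(\theta))$ is nondecreasing, and
\begin{equation}\label{harnack}
f(\theta)\leq K_0\,f(0)^{\exp(-\sqrt{2\kappa}\,\theta)} .
\end{equation}

Fix $p\geq1$ and choose $\theta_0\in(0,\pi/2)$ with $(1+\frac1p)e^{-\sqrt{2\kappa}\,\theta_0}\geq1+\frac1{2p}$. Suppose that
\begin{equation}\label{small}
E[\mathbf{1}_S\nu]\leq a^{1+1/p}.
\end{equation}
Then (\ref{harnack}) gives $|\Phi|\leq K_0a^{1+1/(2p)}$ on $I=[\cos\theta_0,1]$. Let $\omega\in(0,1)$ be the harmonic measure of $I$, seen from $0$, in the domain $\{|z|<2\}\setminus I$. It does not depend on $S$. Since $\log|\Phi|$ is subharmonic, the bound on $I$ and (\ref{disc}) give
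\[
a=\Phi(0)\leq\big(K_0a^{1+1/(2p)}\big)^\omega\big(C_qa^{1-1/q}\big)^{1-\omega}.
\]
With $q=4p/\omega$ this implies $1\leq K_0C_qa^{\omega/(4p)}$. So (\ref{small}) is false for every set of sufficiently small positive measure.

Apply this to $S=\{\nu\leq\varepsilon\}$, whose measure $a$ tends to $0$ with $\varepsilon$. For small $\varepsilon$, either $a=0$ or $\varepsilon a>a^{1+1/p}$. In both cases $\mu(\nu\leq\varepsilon)\leq\varepsilon^p$. Since $p$ is arbitrary, $1/\nu$ has moments of all orders.

\step{The two bounds}
By (\ref{kernel}) and two applications of the Cauchy--Schwarz inequality,
\[
|M_0(F)|\leq\Vert\Gamma(\sqrt2)\nu\Vert_4\,\Vert1/\nu\Vert_2\,N_0(F).
\]
This is the first bound in (\ref{finite}). Adding a constant to $F$ does not change $N_0-M_0$. The second bound therefore follows once we show that $N_0(F)\leq CN_1(F)$ for $F\in\mathcal{P}$ with $E_\nu[F]=0$. Given the integrability just obtained, this is a known type of perturbation argument (see Aida and Shigekawa \cite{AS}). We include it for completeness.

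By (\ref{grad}), $e^{2V}\leq(U/\nu)^{8\kappa}$, so $c_1=\log E[e^{2V}]$ is finite. The function $G=F\sqrt\nu$ belongs to $\mathbb{D}^{1,2}$, and
\[
E[\Vert DG\Vert^2]\leq2N_1(F)+\tfrac12E[G^2V].
\]
Gross's inequality \cite{G} states that $\mathrm{Ent}_\mu(G^2)\leq2E[\Vert DG\Vert^2]$. Together with the variational formula for entropy, it gives
\[
2E[G^2V]\leq2E[\Vert DG\Vert^2]+c_1N_0(F).
\]
Hence $E[\Vert DG\Vert^2]\leq4N_1(F)+\frac12c_1N_0(F)$.

Suppose now that $F_n\in\mathcal{P}$ satisfy $E_\nu[F_n]=0$, $N_0(F_n)=1$ and $N_1(F_n)\to0$. The functions $G_n^2=F_n^2\nu$ have bounded entropy, so they are uniformly integrable. Since $1/\nu\in\LL^1$, the Cauchy--Schwarz inequality shows that $E[|F_n|]$ is bounded and that $E[\Vert DF_n\Vert]\to0$. By Pisier's inequality \cite{P},
\[
E\big[|F_n-E[F_n]|\big]\leq\sqrt{\pi/2}\,E[\Vert DF_n\Vert],
\]
so a subsequence of $F_n$ converges in $\LL^1$ to a constant $c$. Along it, $G_n\to c\sqrt\nu$ in $\LL^2$. Now $E[G_n\sqrt\nu]=0$ forces $c=0$, whereas $\Vert G_n\Vert_2=1$ forces $|c|=1$. This contradiction proves the second bound on $\mathcal{P}$, and continuity extends it to $\mathbb{D}^{1,3}$.
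\end{proof}

\begin{remark}\rm
Theorem \ref{smooth} is false for $\lambda=1$. The density $\nu=x^6/15$ equals $\psi*\gamma$ for a polynomial $\psi$ with $\psi(0)=-1$. Take $F(x)=f(x/\varepsilon)$, where $f\in C_0^\infty(\R)$ and $\int f=1$. As $\varepsilon\to0$, formula (\ref{kernel}) gives $M_0(F)\sim-\varepsilon^2/(2\pi)$, while $N_0(F)+N_1(F)=O(\varepsilon^5)$. Both bounds in (\ref{finite}) fail.

We have not determined which amount of positivity gives (\ref{finite}) in the intermediate spaces $\G_\Lambda$, $\sqrt2<\Lambda<\infty$.
\end{remark}

\end{document}
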